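# A Short Proof of the Oracle Property for Collapsing Levels in the Interaction ANOVA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The GASH-ANOVA estimator of Post and Bondell merges levels of categorical predictors by penalizing overlapping groups of main effect and interaction differences. Its main theoretical guarantee is the oracle property: the correct levels are merged with probability tending to one, and the remaining differences have the same limiting distribution as when the structure is known. This paper gives a short proof, which compares the criterion at its minimizer with the criterion at two other points. We assume a fixed number of levels, positive limiting cell proportions, independent and identically distributed errors with finite variance, and a heredity condition on the true effects that is weaker than the original one. The multiplier of the adaptive penalty must diverge, but more slowly than $\sqrt n$. This is the scaling used in the original proof. The criterion displayed with the original theorem has an extra factor $n^{-1/2}$, and we show that this factor has to be removed.

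## 1 Introduction

In a two-way layout it is often of interest to know which levels of each factor can be treated as one. For the additive model, the CAS-ANOVA procedure (Bondell and Reich, 2009) answers this by penalizing pairwise differences of effects with adaptive LASSO weights (Zou, 2006). When interactions are present, two levels are interchangeable only if their main effects and all of their interactions agree. The GASH-ANOVA procedure (Post and Bondell, 2013) therefore collects these differences into one group for each pair of levels and penalizes the infinity norm of each group. Theorem 1 of that paper asserts that the resulting estimator has the oracle property.

Proofs of such results usually follow Zou (2006); see Bondell and Reich (2009) and Gertheiss and Tutz (2010) for categorical predictors. Asymptotic normality is deduced from the convergence of a random convex criterion to a limit that is infinite off the true model. Selection consistency is then deduced from a stationarity equation. For the adaptive LASSO itself, Amann and Schneider (2018) obtain selection consistency briefly from a preliminary rate bound and a partial derivative, using the fact that the penalty separates over coordinates. Overlapping groups make the stationarity step harder, since one parameter enters many terms with different signs. To control those signs, Post and Bondell sort the levels, choose an extreme pair, change the baseline, and treat two cases according to which entry of a group attains the maximum.

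This paper replaces both steps by one deterministic lemma. Comparing the estimator with its own projection onto the true model shows that it lies in that model. Comparing it with the oracle estimator then bounds the distance between the two. The argument uses no derivatives or subgradients, no preliminary rate for the penalized estimator, and no convergence theorem for minimizers. The overlap of the groups plays no role.

The ingredients have a history. The first comparison is an instance of exact penalization, the principle that a sufficiently large multiple of the distance to a set forces minimizers into the set (Clarke, 1983, Proposition 2.4.3). The closest statistical arguments that we know also compare a candidate with a version of itself that obeys the true structure. Fan and Li (2001, Lemma 1) set the null coefficients to zero, while Ke, Fan and Wu (2015) and Ma and Huang (2017) average coefficients within the true groups. Those authors treat concave penalties and work in a neighborhood of the truth or of the oracle estimator. What we add is the observation that, if the projection is taken in the inner product of the design, the comparison holds globally for the GASH-ANOVA criterion. No neighborhood is then needed, and both parts of the theorem follow together.

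Section 2 sets up the model and the estimator. Section 3 states the theorem and explains two corrections to its original normalization. Section 4 discusses extensions, and the appendix contains the proofs.

## 2 Notation and GASH-ANOVA

### 2.1 Notation

Factors A and B have fixed numbers of levels $a$ and $b$. Cell $(i,j)$ contains $n_{ij}$ observations, and $n=\sum_{i,j}n_{ij}$. Taking the first level of each factor as the baseline, we write the mean of cell $(i,j)$ as
$$\mu+\alpha_i+\beta_j+(\alpha\beta)_{ij},\qquad \alpha_1=\beta_1=(\alpha\beta)_{1j}=(\alpha\beta)_{i1}=0 .$$
The $p=ab$ free parameters form the vector $\theta$, with true value $\theta^0$. The model is $y=X\theta^0+\epsilon$, and $\hat\theta_{OLS}$ is the ordinary least squares (OLS) estimator.

The group attached to levels $i<j$ of factor A is
$$\phi_{\alpha,ij}=\big(\alpha_j-\alpha_i,\ (\alpha\beta)_{j2}-(\alpha\beta)_{i2},\ \dots,\ (\alpha\beta)_{jb}-(\alpha\beta)_{ib}\big)^T .$$
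It vanishes exactly when the two levels have the same cell mean at every level of B. The groups $\phi_{\beta,ij}$ are formed in the same way for factor B. We number all $G=\binom a2+\binom b2$ groups by $g$ and write group $g$ as $D_g\theta$, where $D_g$ is a fixed matrix. The proofs use only that each group is linear in $\theta$ and contains its main effect difference, so they apply equally to any other full rank coding.

### 2.2 GASH-ANOVA

For $\lambda_n>0$, the GASH-ANOVA estimator in Lagrangian form is
$$\hat\theta=\operatorname*{argmin}_{\theta}\Big\{\|y-X\theta\|^2+\lambda_n\sum_{g=1}^G w_g\|D_g\theta\|_\infty\Big\},\qquad w_g=\|D_g\hat\theta_{OLS}\|_\infty^{-1}. \tag{1}$$
We use the conventions $1/0=\infty$ and $\infty\cdot0=0$, so a group with infinite weight is constrained to be zero. When $X$ has full rank, the criterion is strictly convex and coercive on the subspace where it is finite. The minimizer therefore exists and is unique.

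## 3 Asymptotic Properties

We work under two conditions.

**(C1)** The errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$, and each $n_{ij}/n$ has a positive limit.

**(C2)** If a main effect difference is zero at $\theta^0$, then its whole group is zero at $\theta^0$.

Condition (C1) spells out the standard ANOVA conditions that Post and Bondell leave implicit. It gives $X^TX/n\to C$ with $C$ positive definite. Since $\hat\theta_{OLS}$ is a fixed linear function of the cell averages, the central limit theorem also gives
$$\sqrt n(\hat\theta_{OLS}-\theta^0)\to_d N(0,\sigma^2C^{-1}). \tag{2}$$
Condition (C2) follows from their assumption that the entries of each true group are all zero or all nonzero. It is weaker, since it lets a nonzero group contain zero interaction differences.

Let $A_\alpha=\{(i,j):\alpha_i^0\ne\alpha_j^0\}$ and $A_{\alpha,n}=\{(i,j):\hat\alpha_i\ne\hat\alpha_j\}$, and define $A_\beta$ and $A_{\beta,n}$ likewise. The null groups and the true model are
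$$\mathcal N=\{g:D_g\theta^0=0\},\qquad S=\{\theta:D_g\theta=0\text{ for all }g\in\mathcal N\}.$$
Under (C2), $\mathcal N$ corresponds to the pairs of levels outside $A_\alpha$ and $A_\beta$. The oracle estimator $\tilde\theta$ minimizes $\|y-X\theta\|^2$ over $S$; it is the ANOVA fit after those pairs have been merged. Let $\eta=H\theta$ stack the groups indexed by $A_\alpha$ and $A_\beta$, and write $\hat\eta=H\hat\theta$, $\tilde\eta=H\tilde\theta$ and $\eta^0=H\theta^0$.

**Theorem 1:** Assume (C1) and (C2), and let $\lambda_n\to\infty$ with $\lambda_n/\sqrt n\to0$. Then the estimator (1) satisfies:

- a) $P(A_{\alpha,n}=A_\alpha)\to1$ and $P(A_{\beta,n}=A_\beta)\to1$.
- b) $\sqrt n(\hat\eta-\eta^0)\to_d N(0,\Sigma)$, where $N(0,\Sigma)$ is the limiting distribution of $\sqrt n(\tilde\eta-\eta^0)$.

The appendix contains the proof.

This is Theorem 1 of Post and Bondell with two corrections of normalization. (We refer to the manuscript version of their paper and have not compared it with the journal version.) First, the manuscript scales both estimation errors by $n^{-1/2}$, where $n^{1/2}$ is intended. Second, its displayed criterion has $\lambda_nw_g/\sqrt n$ where (1) has $\lambda_nw_g$. The orders $O_p(\lambda_nn^{-1/2})$ and $O_p(\lambda_n)$ computed after equation (6) of their proof are the ones that belong to (1). The divisor would cancel if the weights contained a factor of order $\sqrt n$, as the CAS-ANOVA weights do, but the GASH-ANOVA weights do not. With the divisor left in, the statement is false.

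**Proposition 1:** Assume (C1), and suppose that two levels of factor A have equal true main effects. If the multiplier $\lambda_n$ in (1) is replaced by $\lambda_n/\sqrt n$, and $\lambda_n/\sqrt n\to0$, then $P(A_{\alpha,n}=A_\alpha)\to0$.

The model with no effects, for example, meets both this hypothesis and the original assumptions. A reader who prefers to keep the divisor can apply Theorem 1 with multiplier $\lambda_n/\sqrt n$. The tuning conditions then become $\lambda_n/\sqrt n\to\infty$ and $\lambda_n/n\to0$.

## 4 Discussion

The proof gives more than Theorem 1 states. Under (C1) and the tuning conditions alone, it shows that
$$P(\hat\theta\in S)\to1\qquad\text{and}\qquad\sqrt n(\hat\theta-\tilde\theta)=O_p(\lambda_n/\sqrt n). \tag{3}$$
Thus the whole fitted vector is asymptotically equivalent to the oracle fit. Condition (C2) is needed only to express the true structure in terms of main effects.

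The derivation of (3) also applies without change to any fixed finite family of matrices $D_g$, with any norm on each group and reciprocal OLS weights, provided that $X^TX/n\to C$ is positive definite and (2) holds. This includes designs with more than two factors. It also includes the penalty with additional terms for single interaction differences, to which Post and Bondell (Section 3.1) expected their theory to extend. For that penalty, $S$ also imposes the single differences that are truly zero, and the oracle is the least squares fit over this subspace.

As in the original theorem, $\theta^0$ and the number of levels are fixed. No uniformity in $\theta^0$ is claimed, and it fails already for the adaptive LASSO (Pötscher and Schneider, 2009).

## 5 Appendix

Take $n$ large enough that $X$ has full rank. Give $\mathbb R^p$ the inner product $u^TX^TXv$, with norm $\|\theta\|_X=\|X\theta\|$. Let $\Pi$ be the orthogonal projection onto $S$ in this inner product, and let $d(\theta)=\|\theta-\Pi\theta\|_X$ be the distance to $S$. Write $z=\hat\theta_{OLS}$. By the normal equations,
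$$\|y-X\theta\|^2=\|y-Xz\|^2+\|\theta-z\|_X^2 .$$
Hence $\tilde\theta=\Pi z$, and the loss in (1) may be replaced by $\|\theta-z\|_X^2$.

**Lemma 1:** Let $\hat\theta$ minimize $F(\theta)=\|\theta-z\|_X^2+J_0(\theta)+J_1(\theta)$. Suppose that $J_0$ vanishes on $S$, that $J_0(\theta)\ge Kd(\theta)$ for all $\theta$, and that $J_1$ is finite and $L$-Lipschitz for $\|\cdot\|_X$. If $2d(z)+L<K\le\infty$, then $\hat\theta\in S$ and $\|\hat\theta-\Pi z\|_X\le L$.

**Proof:** By Pythagoras' theorem and the triangle inequality,
$$\|\theta-z\|_X^2\ \ge\ \|\Pi\theta-\Pi z\|_X^2+\{d(\theta)-d(z)\}^2,$$
with equality when $\theta\in S$. Comparing $\hat\theta$ with $\Pi\hat\theta$ gives
$$0\ \ge\ F(\hat\theta)-F(\Pi\hat\theta)\ \ge\ \{d(\hat\theta)-d(z)\}^2-d(z)^2+(K-L)\,d(\hat\theta)\ \ge\ \{K-2d(z)-L\}\,d(\hat\theta).$$
So $d(\hat\theta)=0$, that is, $\hat\theta\in S$. Comparing $\hat\theta$ with $\Pi z$ now gives
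$$0\ \ge\ F(\hat\theta)-F(\Pi z)\ \ge\ \|\hat\theta-\Pi z\|_X^2-L\|\hat\theta-\Pi z\|_X ,$$
which is the second claim. ∎

### Proof of Theorem 1:

There is a constant $c>0$ such that, for all large $n$ and all $\theta$ and $g$,
$$\sqrt n\,\|D_g\theta\|_\infty\le c\|\theta\|_X\qquad\text{and}\qquad d(\theta)\le c\sqrt n\sum_{h\in\mathcal N}\|D_h\theta\|_\infty . \tag{4}$$
Indeed, since $X^TX/n\to C$, the norm $\|\cdot\|_X/\sqrt n$ is within constant factors of the Euclidean norm. This gives the first bound. For the second, note also that the sum over $\mathcal N$ and the Euclidean distance to $S$ are two fixed norms on the finite-dimensional space $\mathbb R^p/S$, so they are equivalent.

Split the penalty in (1) into the terms with $g\in\mathcal N$, called $J_0$, and the remaining terms, called $J_1$. Then $J_0$ vanishes on $S$. Put $\delta_n=\|z-\theta^0\|_X$, which is $O_p(1)$ by (2). The three quantities in Lemma 1 are controlled as follows.

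- Since $\theta^0\in S$, we have $d(z)\le\delta_n$.
- For $g\in\mathcal N$, the first bound in (4) gives $1/w_g=\|D_g(z-\theta^0)\|_\infty\le c\delta_n/\sqrt n$. The second bound then gives $J_0\ge K_nd$, where $K_n=\lambda_n/(c^2\delta_n)\to_p\infty$.
- For $g\notin\mathcal N$, we have $w_g\to_p\|D_g\theta^0\|_\infty^{-1}<\infty$. With probability tending to one these weights are finite, and the first bound in (4) shows that $J_1$ is Lipschitz with constant $L_n=c\lambda_nn^{-1/2}\sum_{g\notin\mathcal N}w_g=O_p(\lambda_n/\sqrt n)=o_p(1)$.

Hence $P\{K_n>2d(z)+L_n\}\to1$. By Lemma 1, with probability tending to one, $\hat\theta\in S$ and $\|\hat\theta-\tilde\theta\|_X\le L_n$. This proves (3).

**Proof of a):** When $\hat\theta\in S$, (C2) shows that every main effect difference that is truly zero is estimated as zero. Also, $\|\tilde\theta-\theta^0\|_X=\|\Pi(z-\theta^0)\|_X\le\delta_n$, so (3) gives $\hat\theta\to_p\theta^0$. With probability tending to one, therefore, each of the finitely many nonzero main effect differences is estimated as nonzero.

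**Proof of b):** Let the columns of $U$ be a fixed basis of $S$. Then
$$\tilde\theta-\theta^0=U(U^TX^TXU)^{-1}U^TX^TX(z-\theta^0).$$
By (2) and Slutsky's theorem, $\sqrt n(\tilde\eta-\eta^0)\to_dN(0,\Sigma)$ with $\Sigma=\sigma^2HU(U^TCU)^{-1}U^TH^T$. By (3), $\sqrt n(\hat\eta-\tilde\eta)\to_p0$, so $\sqrt n(\hat\eta-\eta^0)$ has the same limit. ∎

### Proof of Proposition 1:

The argument parallels the adaptive LASSO case in Amann and Schneider (2018, Corollary 2). Each term $w_g\|D_gz\|_\infty$ is at most one. Comparing the modified criterion at its minimizer $\hat\theta$ with its value at $z$ therefore gives
$$\|\hat\theta-z\|_X^2\le G\lambda_n/\sqrt n\to0 .$$
Thus $\sqrt n(\hat\theta-\theta^0)$ has the nonsingular normal limit in (2). If $\alpha_i^0=\alpha_j^0$ with $i\ne j$, then $\sqrt n(\hat\alpha_j-\hat\alpha_i)$ has a normal limit with positive variance. It follows that $P(A_{\alpha,n}=A_\alpha)\le P(\hat\alpha_i=\hat\alpha_j)\to0$. ∎
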